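# Majority rule obeys a square-root law on Yule trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majority rule estimates the root state of a phylogenetic tree by the commonest state at the leaves. Mossel and Steel showed that on Yule trees with speciation rate $\lambda$, under a symmetric 2-state model with substitution rate $m$, it remains informative when $\lambda>4m$. We determine how accurate it is. We strengthen their lower bound at every time, and show that the limiting accuracy exceeds $1/2$ by between $1$ and $1.03$ times $\frac12(1-2m/\lambda)\sqrt{1-4m/\lambda}$. At and near the transition, majority rule is asymptotically as good as the best method that knows the tree and its branch lengths. Once $\lambda t$ exceeds an absolute constant, it beats maximum parsimony at every substitution rate. The square-root law extends to any number of states. The proofs combine a reflection principle with comparison arguments for a characteristic function.

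## 1. Introduction

Grow a Yule tree from one lineage for time $t$ at speciation rate $\lambda$. Give the root a uniformly random state in $\{+1,-1\}$, and let the state flip at rate $m>0$ along each edge. We compare three ways of recovering the root state, with ties broken at random:

- *Majority rule* uses only the leaf counts. Its probability of success is $M_t$.
- *Maximum parsimony* also uses the topology. Its probability of success is $P_t$.
- *Maximum likelihood*, given the tree and its branch lengths, is the best possible method. Its probability of success is $M_t^*$.

Put $r=\lambda-4m$ and
$$k_t=\Big(1+4m\int_0^te^{-ru}\,du\Big)^{-1},\qquad\text{so that}\quad k_t=\frac{1-4m/\lambda}{1-4me^{-rt}/\lambda}\ \text{ if } r\neq0. \tag{1}$$
Answering a question of Gascuel and Steel [5], Mossel and Steel [10] located the transition for majority rule at $\lambda/m=4$. Their main theorem states that $2M_t-1\ge k_t$ when $\lambda>4m$. For parsimony the transition is at $6$ [4].

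We show that the true order of $2M_t-1$ is the square root of $k_t$. In particular, for $\lambda\ge4m$ and every $t>0$,
$$k_t<\frac{1+k_t}{2}\sqrt{k_t}<2M_t-1\le 2M^*_t-1\le\sqrt{k_t}. \tag{2}$$
The new lower bound is within 3% of the truth as $t\to\infty$, and it is asymptotically exact near the transition, even for $M_t^*$ (Theorem 6.1). For example, at $\lambda/m=5$ the bound of [10] gives $\lim M_t\geq0.6$, and we obtain $0.634<\lim M_t<0.639$. We then prove a comparison with parsimony suggested by the simulations in [5] (Theorem 7.1), and treat any number of states (Theorem 8.1).

We do not use the theorem of [10]. In the arXiv version, its second moment calculation counts each new pair of leaves once in a sum over ordered pairs. With the missing factor of 2 restored, the argument gives $k_t/(2-k_te^{-rt})$ in place of $k_t$. This does not affect the transition ratio, and (2) shows that the stated inequality is true.

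Several related results should be mentioned. The location of the threshold for methods based on counts goes back to Kesten and Stigum [8]; see also [9]. The last inequality in (2) is a Yule-tree form of the percolation bound of Evans, Kenyon, Peres and Schulman [3]. On regular trees, a square-root exponent for the *optimal* method was conjectured in [6] and established in [11]. For random recursive trees, where states change only at births, the error of majority rule is bounded linearly in the flip probability in [1, 7]. Our contribution is the nearly exact bound for majority rule on Yule trees, valid at all times, and its consequences.

### 1.1. Preliminaries

In the proofs we rescale time so that $\lambda=1$, and write $\theta=2m$, so $r=1-2\theta$. A prime denotes a time derivative, except in Section 4. We write $k=k_t$ and $D=2M_t-1$. From (1),
$$k'=k(r-k),\qquad k(0)=1,\qquad \eta:=k-r=2\theta\exp\Big(-\int_0^tk\Big)>0. \tag{3}$$

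We often use the scalar comparison principle: if $f'=G(t,f)$ with $G$ smooth, $G(t,0)\ge0$ and $f(0)\ge0$, then $f\geq0$.

If a real random variable $Z$ has characteristic function $1-p(s)+\mathrm{i}v(s)$, with $v\ge0$ on $(0,\infty)$, then
$$\mathbb E[\operatorname{sgn}Z]=\frac2\pi\int_0^\infty v\,\frac{ds}s,\qquad \mathbb E|Z|=\frac2\pi\int_0^\infty p\,\frac{ds}{s^2}. \tag{4}$$

Let $S_t=\sum_j\sigma_j$ be the sum of the leaf states. Unless stated otherwise the root is in state $+1$, so that $D=\mathbb E[\operatorname{sgn}S_t]$.

## 2. Reflection and smoothing

The first lemma is the reflection principle of [10], in a more general form. The proof allows for the fact that $S_t$ can jump over zero.

In an *equal-input model*, each lineage redraws its state at rate $\theta$ from a distribution $\pi$ on a finite set. Our 2-state model has $\pi=(\frac12,\frac12)$. Merging states in an equal-input model gives another such model with the same $\theta$. Let $Q_i(n)$ be the probability that the vector of leaf counts at time $t$ is $n$, given root state $i$.

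**Lemma 2.1.** *If $\pi_i=\pi_j$ and $n_i\ge n_j$, then $Q_i(n)\ge Q_j(n)$.*

*Proof.* The difference $\Delta=Q_i-Q_j$ satisfies the forward equations of the count process. It changes sign when $n_i$ and $n_j$ are exchanged, so it vanishes when $n_i=n_j$.

A vector $n$ with $n_i>n_j$ can be entered from the region $\{n_i<n_j\}$ only from its own mirror image, where the value of $\Delta$ is $-\Delta(n)$. Also, the total count never decreases. Hence the values $\Delta(n)$, with $n_i>n_j$ and total count at most any given number, satisfy a closed finite linear system with nonnegative off-diagonal coefficients. They are nonnegative at time $0$, and so remain nonnegative. ∎

Give the leaves independent exponential weights $\xi_j$ of mean $1$, and set
$$\tilde S_t=\sum_j\sigma_j\xi_j,\qquad \tilde D=\mathbb E[\operatorname{sgn}\tilde S_t].$$
The conditional expectation $f(n)$ of $\operatorname{sgn}\tilde S_t$ given the counts changes sign when the two counts are exchanged, and $|f|\le1$. Lemma 2.1 therefore gives
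$$\tilde D=\sum_{n_+>n_-}\big(Q_+(n)-Q_-(n)\big)f(n)\le D. \tag{5}$$

## 3. Characteristic function calculation

Fix $s>0$ and let $\phi=\mathbb E[e^{\mathrm{i}s\tilde S_t}]=1-p+\mathrm{i}v$. Conditioning on the first event on the root lineage gives $\phi'=\phi^2-\phi+m(\bar\phi-\phi)$, that is,
$$p'=p(1-p)+v^2,\qquad v'=v(1-\theta-2p). \tag{6}$$
These equations hold for any i.i.d. leaf weights. Here $\phi(0)=1/(1-\mathrm{i}s)$. Thus $v>0$ at all times, and $p>0$ because $|\phi|\le1$.

Define $V=v^2/p$, $K=p+V$ and $\tau=\tan\beta=p/v$, with $0<\beta<\pi/2$. Then
$$p=K\sin^2\beta,\qquad V=K\cos^2\beta,\qquad v=K\sin\beta\cos\beta. \tag{7}$$
Equation (6) gives $p'=p(1-p+V)$ and $V'=V(r-3p-V)$, and hence
$$K'=K(1-K-2\theta\cos^2\beta),\qquad \tau'=(K+\theta)\tau. \tag{8}$$
Initially $K=1$ and $\tau=s$. By comparison with (3), $k<K<1$ for $t>0$, and so $s\le\tau\le se^{(1+\theta)t}$. For fixed $t$ it follows that $K\to k$ as $s\to0$ and $K\to1$ as $s\to\infty$. Write $\delta=K-k$.

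**Lemma 3.1.** *We have $V\le k(1-p)$ and $(1-k)(k-V)\le3k\delta$.*

*Proof.* Let $\nu=1-V/k$. Then $\nu(0)=p(0)$, and
$$\nu'=(1-\nu)(3p-k\nu),\qquad p'=p\big(1-p+k(1-\nu)\big).$$
At $\nu=p$ we have $\nu'-p'=2p(1-p)(1-k)\ge0$. Hence $\nu\ge p$, which is the first claim.

The function $c=3/(1+2k)$ increases from $1$ and satisfies $3-kc=c(1+k)$. At $\nu=cp$ we have
$$\nu'=cp(1+k)(1-cp)\le cp'\le(cp)'.$$
Hence $\nu\le cp$. Therefore $\delta=p-k\nu\ge\nu(1-k)/3$, which is the second claim. ∎

**Proposition 3.2.** *Let $\mu=\mu_t=e^{(1-\theta)t}$. For all $\theta>0$,*
$$\mathbb E\tilde S_t=\mu,\qquad \mathbb E\tilde S_t^2=\frac{2\mu^2}k,\qquad \mathbb E|\tilde S_t|\le\frac{\mu}{\sqrt k},\qquad \tilde D\ge\frac{\sqrt k}2.$$

*Proof.* The function $H=\mu^2/k$ satisfies $H'=(1+k)H$ and $H(0)=1$. Lemma 3.1 gives $p'\le(1+k)p(1-p)$, so $p\le Hs^2/(1+Hs^2)$. Since $H\le H'$, we get $\int_0^tp\le\log\frac{1+Hs^2}{1+s^2}$, and so
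$$v=\frac{s\mu}{1+s^2}\exp\Big(-2\int_0^tp\Big)\ge\frac{s\mu}{(1+Hs^2)^2}.$$
Both inequalities now follow from (4). As $s\to0$ we have $v/s\to\mu$ and $p/s^2=v^2/(s^2V)\to\mu^2/k$, which gives the two moments. ∎

For the sharper bound we change variables from $s$ to $\beta$. Let $\partial=s\,\partial/\partial s$ and $J=\partial\log\tau$. Then $\partial\beta=J\sin\beta\cos\beta$. Differentiating (8) gives $J'=\partial K$ and
$$J''=(K'/K-K)J'+\theta K\sin^2(2\beta)\,J,\qquad J(0)=1,\quad J'(0)=0. \tag{9}$$
It follows that $J>1$ and $J'>0$ for $t>0$. So, at a fixed time $t>0$, the angle $\beta$ increases from $0$ to $\pi/2$ with $s$, and $dK/d\beta>0$. By (4) and (7),
$$\tilde D=\frac2\pi\int_0^{\pi/2}\frac KJ\,d\beta. \tag{10}$$

Since (8) is autonomous, $(\log\tau)'=K+\theta$ also solves the differential equation in (9). The Wronskian of the two solutions is therefore
$$\omega:=(K+\theta)J'-K'J=-\frac{K'(0)}{K(0)}\,K\exp\Big(-\int_0^tK\Big). \tag{11}$$
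By (3), we can write $\omega=\eta K\Omega$, where $\Omega=(1+s^2)^{-1}\exp(-\int_0^t\delta)$. Finally, put
$$h=\frac{1-k}2=\theta-\frac\eta2,\qquad N=\frac K{K+h}.$$

**Lemma 3.3.** *If $r\ge0$ and $t>0$, then $K/J>\frac12(1+k)N$.*

*Proof.* We must show that $J<\hat J:=2(K+h)/(1+k)$. The two sides agree at $t=0$. As $(J/(K+\theta))'=\omega/(K+\theta)^2$, it suffices to prove that
$$\hat\omega:=(K+\theta)^2\Big(\frac{\hat J}{K+\theta}\Big)'>\omega .$$
We have $\frac{\hat J}{K+\theta}=\frac2{1+k}-\frac{\eta}{(1+k)(K+\theta)}$ and $k'=\eta'=-k\eta$. Writing $\gamma=(1-k)/(1+k)^2$, we find
$$\begin{aligned}\frac{\hat\omega}\eta&=\frac{2k(K+1)(K+\theta)}{(1+k)^2}+\frac{K(1-K)-2\theta V}{1+k}\\&=K(1-\gamma\delta)+\frac{2\theta}{1+k}\Big(\frac{k(1+K)}{1+k}-V\Big).\end{aligned}$$
The last bracket is nonnegative, because $V\le k\le K$. So it suffices to show that $f=1-\gamma\delta-\Omega$ is positive.

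Since $r\ge0$, we have $\eta\le k$ and $2\theta\le1$. Hence
$$\gamma'=\frac{(3-k)k\eta}{(1+k)^3}\le\frac{(3-k)k^2}{(1+k)^3},\qquad 2\theta\gamma(k-V)\le\frac{3k\delta}{(1+k)^2},$$
the second by Lemma 3.1. Using $\delta'=\delta(1-2k-\delta)+2\theta(k-V)$ and $\Omega'=-\delta\Omega$, we obtain
$$f'+\delta f=\delta\big(1-\gamma'-\gamma(1-2k)\big)-2\theta\gamma(k-V)\ge\delta\,\frac{2k(1-k)}{(1+k)^3}\ge0.$$
As $f(0)>0$, the function $f$ stays positive. ∎

**Lemma 3.4.** *At each fixed time $t>0$,*
$$\sin\beta\cos\beta\,\frac{dK}{d\beta}\ge N\big(1-K-(1-k)\cos^2\beta\big). \tag{12}$$

*Proof.* Let $a=\partial\log p=J'/K+2J\cos^2\beta>0$. The left side of (12) is $J'/J$. After multiplication by $(K+h)J$, the difference of the two sides of (12) is
$$\omega-\tfrac12\eta J'-\eta KJ\cos^2\beta=\eta K(\Omega-a/2).$$
So we need $a\le2\Omega$, which holds with equality at $t=0$.

We have $\partial\log v\le1$, since this holds initially and $(\partial\log v)'=-2pa<0$. We also have $V\le k\Omega$, since equality holds initially and $(\log(V/(k\Omega)))'=-2p$. Therefore
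$$a'=\partial(1-p+V)=-Ka+2V\,\partial\log v\le-Ka+2k\Omega.$$
Thus $(2\Omega-a)'\ge-K(2\Omega-a)$, and the claim follows. ∎

## 4. Bounds on an angular integral

Inequality (12) alone gives a lower bound on the mean of $N$. In this section time plays no role, and primes denote derivatives in the variable $z$ introduced below.

**Lemma 4.1.** *Let $0<k<1$ and $h=(1-k)/2$. Let $K:(0,\pi/2)\to(k,1)$ be a $C^1$ bijection with positive derivative that satisfies (12), with $N=K/(K+h)$. Then*
$$\frac2\pi\int_0^{\pi/2}N\,d\beta\ge\sqrt k.$$
*If equality holds throughout in (12), the left side is at most $1.03\sqrt k$.*

*Proof.* Write $K=(k+z^2)/(1+z^2)$, and regard $\beta$, $\tau=\tan\beta$ and $N$ as increasing functions of $z\in(0,\infty)$. Then (12) becomes
$$\Big(\frac\tau z-\frac z\tau\Big)N\beta'\le\frac2{1+z^2},\qquad\text{where}\quad N=\frac{2(k+z^2)}{1+k+(3-k)z^2}. \tag{13}$$
Set
$$b=\sqrt k,\qquad g=\frac{bz}{1+z^2},\qquad \beta_+=\arctan(z/b)+g.$$
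Differentiation gives $N\beta_+'=2b/(1+z^2)^2$. Hence $\beta_+$ increases from $0$ to $\pi/2$, and $\int N\,d\beta_+=\pi b/2$. Integrating by parts,
$$\int N\,d\beta-\frac{\pi b}2=\int(\beta_+-\beta)\,dN. \tag{14}$$

*Lower bound.* We show that $\beta\le\beta_+$. Otherwise $\beta-\beta_+$, which vanishes at both ends, has a positive maximum. At that point $\beta'=\beta_+'$, so (13) gives $\tau/z-z/\tau\le(1+z^2)/b$. However,
$$\frac\tau z>\frac1z\tan\big(\arctan(z/b)+\arctan g\big)=\frac{1+z^2}b+b,$$
and in particular $z/\tau<b$. This is a contradiction.

*Upper bound.* Suppose that (13) is an equality. Let $c=1-k$ and $\beta_-=\arctan(z/b)+\arctan(cg)$. Then
$$\tan\beta_-=\frac{zR}b,\qquad\text{where}\quad R=\frac{1+z^2+ck}{1+kz^2}\ge1.$$
We show that $\beta\ge\beta_-$. At a negative minimum of $\beta-\beta_-$ we would have $\beta_-'=\beta'>0$ and $\tau<zR/b$. Equality in (13) would then give
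$$1+z^2<(R-k/R)\,\beta_-'/\beta_+'. \tag{15}$$

If $z\le1$, then $g'\ge0$, so $\beta'_-\le\beta'_+$. Also $1/R\ge2-R\ge c-z^2$, so
$$1+z^2-R+k/R=k(Rz^2+1/R-c)\ge0.$$
This contradicts (15).

If $z>1$, then $g'<0$ and $|g'|/\beta_+'\le(z^2-1)/2$. Since $g^2\le k/4$,
$$\frac{\beta_-'}{\beta_+'}=1+\Big(1-\frac c{1+c^2g^2}\Big)\frac{|g'|}{\beta_+'}\le1+\frac58k(z^2-1)\le\frac{1+kz^2}{1+k/2}\le\frac{1+z^2}R.$$
This also contradicts (15).

Consequently $\beta_+-\beta\le g-\arctan(cg)\le kg+g^3/3\le\frac{13}{24}kb$. The total increase of $N$ is $2h^2/(1-h^2)$. Moreover $2kh^2/(1-h^2)<0.085$, because $2.085h^2-4h^3\le2.085^3/108<0.085$. By (14),
$$\frac2{\pi b}\int N\,d\beta\le1+\frac{13}{12\pi}\cdot0.085<1.03.\qquad∎$$

## 5. An upper bound for all methods

The next lemma uses the standard moment recursion for the posterior mean, as in [2, 6].

**Lemma 5.1.** *We always have $2M_t^*-1\le\sqrt k$. If $t\to\infty$ and $r\to0$, in any manner, then $2M_t^*-1\le(\frac12+o(1))\sqrt k$.*

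*Proof.* In this proof the root state is uniform. Let $X$ be its conditional mean given the tree, the branch lengths and the leaf states. Then $2M^*_t-1=\mathbb E|X|$, and $X$ is symmetric. Put $x_j=\mathbb EX^j$.

Suppose the first split occurs at time $u<t$. Then $X=e^{-\theta u}(X_1+X_2)/(1+X_1X_2)$, where $X_1,X_2$ are the posterior means from the two subtrees. Their joint law has density $1+X_1X_2$ with respect to the product of its marginals. Hence, for $j=2,4$,
$$x_j'=-(1+j\theta)x_j+\mathbb E\frac{(X_1+X_2)^j}{(1+X_1X_2)^{j-1}},\qquad x_j(0)=1,$$
where $X_1,X_2$ are now independent copies of $X$, and $0/0=0$. Put $y_i=X_i^2$, and let $f_j$ be the average of the quotient over the signs of $X_1$ and $X_2$.

Direct calculation gives $f_2=y_1+y_2-2y_1y_2+y_1y_2f_2$ and $0\le f_2\le\min(1,y_1+y_2)$. Thus
$$0\le x_2'-rx_2+2x_2^2\le\min(x_2^2,\,2x_2x_4). \tag{16}$$
Comparison with (3) gives $x_2\le k$, which proves the first claim.

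Next, $f_4\le y_1^2+y_2^2+Cy_1y_2$ for an absolute constant $C$. For $y_1y_2\ge1/4$ this holds because $f_4\le f_2\le1$. Otherwise it follows from Taylor's theorem, since $f_4$ is the even part in $c$ of $(y_1+y_2+2c)^2/(1+c)^3$, evaluated at $c=\sqrt{y_1y_2}$. Therefore $x_4'\le(1-4\theta)x_4+Cx_2^2$.

By (16), the ratio $w=x_4/x_2\le1$ satisfies $w'\le-2\theta w+(C+2)k$. Hence
$$w(u)\le e^{-\theta u}+\frac{C+2}{2\theta}\,k_{u/2},$$
which tends to $0$ as $u\to\infty$ and $r\to0$. By (16) and (3),
$$(e^{rt}/x_2)'\ge2(1-w)e^{rt},\qquad (e^{rt}/k)'=e^{rt}.$$
In our limit $\int_0^te^{ru}du\to\infty$, so integration gives $x_2\le(\frac12+o(1))k$.

Finally, $\mathbb E[X\tilde S_t]=\mu$. Proposition 3.2 then gives $\mathbb E\big(X-\frac k{2\mu}\tilde S_t\big)^2=x_2-\frac k2$, and
$$\mathbb E|X|\le\frac k{2\mu}\mathbb E|\tilde S_t|+\sqrt{x_2-k/2}\le\Big(\frac12+o(1)\Big)\sqrt k.\qquad∎$$

## 6. The accuracy of majority rule

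The preceding lemmas combine to give the main result.

**Theorem 6.1.** *Consider the symmetric 2-state model with substitution rate $m>0$ on a Yule tree with speciation rate $\lambda$, and define $k_t$ by (1).*

*(i) For all $\lambda$, $m$ and $t$,*
$$\tfrac12\sqrt{k_t}\le2M_t-1\le2M_t^*-1\le\sqrt{k_t}.$$

*(ii) If $\lambda\ge4m$, then for every $t>0$,*
$$2M_t-1>\frac{1+k_t}2\sqrt{k_t}>\Big(1-\frac{2m}\lambda\Big)\sqrt{1-\frac{4m}\lambda}.$$

*(iii) If $\lambda>4m$, then $M_\infty=\lim_{t\to\infty}M_t$ exists, and*
$$1\le\frac{2M_\infty-1}{(1-2m/\lambda)\sqrt{1-4m/\lambda}}\le1.03.$$

*(iv) If $\lambda t\to\infty$ and $\lambda/m\to4$, in any manner, then*
$$2M_t-1\sim2M_t^*-1\sim\tfrac12\sqrt{k_t}.$$
*In particular, at $\lambda=4m$ we have $M_t-\frac12\sim1/(4\sqrt{\lambda t})$.*

*Proof.* Parts (i) and (iv) follow from (5), Proposition 3.2 and Lemma 5.1. For (ii), equations (5) and (10) and Lemmas 3.3, 3.4 and 4.1 give
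$$D\ge\tilde D>\frac{1+k}2\cdot\frac2\pi\int_0^{\pi/2}N\,d\beta\ge\frac{1+k}2\sqrt k,$$
and $k>r$ by (3).

For (iii), the branching property shows that $S_t/\mu_t$ is a martingale. We have $\mathbb ES_t^2=\mathbb E\tilde S_t^2-e^t$. By Proposition 3.2 the martingale converges in $L^2$ to a limit $W$ with $\mathbb EW=1$ and $\mathbb EW^2=2/r$. Moreover $\mu_tW=\sum_j\sigma_jW_j$, where the leaves at time $t$ carry independent copies $W_j$ of $W$. Hence $\phi(t)=\mathbb E[e^{\mathrm{i}\mu_tW}]$ solves (6) for all real $t$.

We apply (7) and (8) to this solution. As $t\to-\infty$ we have $v\sim\mu_t$ and $p\sim\mu_t^2/r$. Thus $v>0$ throughout, $K$ starts from $r$, and $\beta$ increases from $0$ to $\pi/2$.

The function $f=K'/K=1-K-2\theta\cos^2\beta$ tends to $0$ at $-\infty$ and satisfies $f'>-Kf$. If $f(t_0)\le0$, then $f$ is negative and increasing on $(-\infty,t_0)$, which is impossible. So $K'>0$ and $K<1$. The limit of $K$ is $1$, since otherwise $f$ would have a positive limit.

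It follows that $\phi\to0$ as $t\to\infty$, so $W$ has no atoms. By (4) and (8),
$$\lim_{t\to\infty}D=\mathbb E[\operatorname{sgn}W]=\frac2\pi(1-\theta)\int_{-\infty}^\infty v\,dt=(1-\theta)\,\frac2\pi\int_0^{\pi/2}\frac K{K+\theta}\,d\beta.$$
By (8), this trajectory satisfies (12) with equality when $k$ is replaced by $r$, in which case $h=\theta$. Lemma 4.1 completes the proof. ∎

## 7. Comparison with maximum parsimony

By [4], the limit of $2P_t-1$ is $\sqrt{(1-2m/\lambda)(1-6m/\lambda)}$ when $\lambda\ge6m$. This agrees with our limiting lower bound to first order in $m/\lambda$. A comparison that is uniform in $m$ therefore needs estimates at finite times.

**Theorem 7.1.** *There is an absolute constant $T$ such that $M_t>P_t$ for every $m>0$ whenever $\lambda t\ge T$.*

*Proof.* Let $a$ and $b$ be the probabilities that $+1$, respectively $-1$, is the unique most parsimonious root state, and let $y=1-a-b$. Gascuel and Steel [4, proof of Theorem 2.3] show that
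$$a'=-a+m(b-a)+a^2+2ay,$$
and that the same holds with $a$ and $b$ exchanged. Initially $a=1$ and $b=0$. So $F=a-b=2P_t-1$ satisfies
$$F'=F(y-\theta),\qquad 2y'=1-4y+3y^2-F^2.$$
For $G=e^{rt}/F^2$ we get $G'=(1-2y)G$ and $G''=(y^2+F^2)G\ge e^{rt}$. Integrating twice,
$$F^{-2}\ge Y:=1+2\theta\int_0^t(1+u)e^{-ru}\,du.$$
It suffices to prove $D^{-2}<Y$. Put $U=1/k$. For $r>0$, evaluating the integrals gives
$$U^2-Y=\frac{2\theta e^{-rt}}{r^2}\big(rt-2\theta(1-e^{-rt})\big)\le\frac{2\theta te^{-rt}}r. \tag{17}$$
Below, $t$ is large and all estimates are uniform in $\theta$.

*Case 1: $\theta\ge7/16$.* Here $r\le1/8$, so $(u-3)e^{-r(u-3)}\ge(u-3)e^{-(u-3)/8}$ for all $u$. Hence
$$Y-4U=-3+2\theta\int_0^t(u-3)e^{-ru}du\ge-3+2\theta e^{3/8-3r}\int_0^t(u-3)e^{-u/8}du.$$
The last integral tends to $40$, so $Y>4U$. Theorem 6.1(i) gives $4U\ge D^{-2}$.

*Case 2: $e^{-t/2}\le\theta\le7/16$.* Theorem 6.1(ii) gives
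$$U^2-D^{-2}>\frac{U^2(U-1)^2}{(U+1)^2}\ge\frac{(U-1)^2}4\ge\theta^2(1-e^{-t})^2.$$
By (17), it is enough that $\theta e^{rt}(1-e^{-t})^2\ge16t$. For large $t$ this holds at both ends of the interval for $\theta$. It holds in between because $\theta e^{(1-2\theta)t}$ is log-concave in $\theta$.

*Case 3: $\theta\le e^{-t/2}$.* Smoothing loses too much here, so we use $\phi=\mathbb E[\exp(2\mathrm{i}S_t\arctan s)]$. Equations (6)–(9) and (11) still hold, now with $K(0)=2$ and $\tau(0)=s$.

Let $\ell$ solve $\ell'=\ell(r-\ell)$ with $\ell(0)=2$, so that $1/\ell=U-\frac12e^{-rt}$. Then $K\ge\ell>r>\theta$, and (11) gives $\omega\le(1+2\theta)Ke^{-\int_0^t\ell}=K(\ell-r)$. Therefore
$$\Big(\frac J{K+\theta}\Big)'\le\frac{K(\ell-r)}{(K+\theta)^2}\le\frac{\ell(\ell-r)}{(\ell+\theta)^2}=\Big(\frac1{\ell+\theta}\Big)'.$$
It follows that $J\le(K+\theta)/(\ell+\theta)\le K/\ell$.

For integers $n$ we have $\operatorname{sgn}n=\frac1\pi\int_0^\pi\sin(n\xi)\cot(\xi/2)\,d\xi$. Substituting $\xi=2\arctan s$ and writing $x=s^2/(1+s^2)$, we obtain
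$$D=\frac2\pi\int\frac KJ(1-x)\,d\beta\ge\ell(1-I),\qquad I:=\frac2\pi\int x\,d\beta=\frac2\pi\int_0^1\arctan(1/\tau)\,dx.$$

To bound $I$, let $A=\exp\int_0^tK$. Then $\tau=se^{\theta t}A$ and $(\log A')'=1-2\theta\cos^2\beta$. Since $K+\theta\ge\frac12$,
$$\int_0^t\cos^2\beta\le2\int_s^\infty\frac{d\tau}{\tau(1+\tau^2)}=\log(1/x).$$
Thus $A'\ge2e^tx^{2\theta}$, and $\tau\ge Bsx^{2\theta}$ with $B=e^{\theta t}(2e^t-1)$. Consequently
$$I\le\frac2\pi\int_0^1\Big(\arctan\frac1{Bs}+\frac{x^{-2\theta}-1}{B\sqrt x}\Big)dx=\frac1{1+B}+O(\theta e^{-t}).$$
Because $\theta t^2=O(1)$, the right side is $\frac12e^{-t}(1-\theta t+O(\theta))$. Also $U=1+O(\theta)$ and $e^{-rt}\ge e^{-t}(1+2\theta t)$. So
$$U-\frac1D\ge\frac{\frac12e^{-rt}-UI}{1-I}\ge\Big(\frac32t-O(1)\Big)\theta e^{-t}.$$
As $U+1/D\ge2$, we get $U^2-D^{-2}\ge(3-o(1))\theta te^{-t}$. By (17), $U^2-Y\le(2+o(1))\theta te^{-t}$. Hence $D^{-2}<Y$. ∎

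We have not computed $T$, and we leave open whether $M_t>P_t$ for all $t>0$.

## 8. More than two states

Take the equal-input model with $\pi$ uniform on $q\geq 2$ states and redraw rate $\theta$. Let $M_t^{(q)}$ be the probability that a most frequent leaf state, chosen at random in a tie, is the root state. As before, $M_t$ is the 2-state accuracy for the same $\lambda$ and $\theta$.

**Theorem 8.1.** *There is a constant $C_q$, depending only on $q$, such that for all $\lambda$, $\theta$ and $t$,*
$$2M_t-1\le qM^{(q)}_t-1\le C_q(2M_t-1).$$

*Proof.* By Lemma 2.1, $A_q:=qM_t^{(q)}-1=\sum_n\max_iQ_i(n)-1$.

*Lower bound.* We have $A_q\ge\sum_{n_1>n_2}(Q_1(n)-Q_2(n))$. This sum depends only on the laws of the counts of states $1$ and $2$. It is therefore unchanged if we pass to the 4-state equal-input model with $\pi=(\frac1q,\frac1q,\frac12-\frac1q,\frac12-\frac1q)$. In that model it is the total variation distance between $Q_1$ and $Q_2$, by Lemma 2.1. Merging $\{1,3\}$ and $\{2,4\}$ cannot increase this distance. It produces the symmetric 2-state model, where the distance is $D$.

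*Upper bound.* Merging states in pairs shows that $A_q\le A_{2q}$, so we may assume that $q\ge4$ is even. For $i\ne j$ put
$$G_{ij}(n)=\sum_B\operatorname{sgn}(n_i-n_j+n_B-n_{B^c}).$$
Here $(B,B^c)$ ranges over the ordered partitions of the other $q-2$ states into equal halves, and $n_B$ is the total count in $B$. Each term is the majority vote in a merged 2-state model, so
$$\sum_n\big(Q_i(n)-Q_j(n)\big)G_{ij}(n)=2\binom{q-2}{q/2-1}D.$$
Pairing $B$ with $B^c$ shows that $(n_i-n_j)G_{ij}(n)\ge0$. By Lemma 2.1, every summand on the left is nonnegative.

Suppose that $n_i>n_j$ are the largest and smallest counts. Allocating the other states alternately, in order of their counts, gives a partition with $|n_B-n_{B^c}|\le n_i-n_j$. Hence $G_{ij}(n)\ge1$. Summing over unordered pairs $\{i,j\}$,
$$A_q\le\sum_n\big(\max_iQ_i(n)-\min_jQ_j(n)\big)\le q(q-1)\binom{q-2}{q/2-1}D.\qquad∎$$

Thus $qM_t^{(q)}-1$ has order $\sqrt{k_t}$ at all rates and times, where $k_t$ is computed with $m=\theta/2$. The total substitution rate is $(q-1)\theta/q$. So majority rule stays informative exactly when the ratio of speciation rate to substitution rate exceeds the Kesten–Stigum value $2q/(q-1)$. For the Jukes–Cantor model this value is $8/3$.
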